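# Sample size thresholds for binomial random intersection graphs under unknown degree bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean degree and attribute intensity of a balanced sparse binomial random intersection graph on $n$ nodes can be estimated consistently from the subgraph induced by $n_0\gg n^{2/3}$ nodes, provided that these are selected independently of the graph. This paper shows how much depends on that proviso. Each node is sampled with probability proportional to an unknown positive function of its degree, assumed comparable to a power. Only the induced subgraph, with order $n_0\ll n$ nodes, is observed. We prove that either parameter can be estimated consistently if and only if $n_0=n^{1-o(1)}$. The lower bound holds even when all sampling probabilities are known to agree up to a factor $1+\varepsilon$. We also prove that the presence of a bias can be tested consistently if and only if $n_0\gg n^{3/4}$.

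**Keywords:** statistical network model, network sampling, selection bias, network motif, lower bound, algebraic independence

## 1 Introduction

A random intersection graph assigns a random set of attributes to each node and links the nodes that share an attribute. Every attribute creates a clique, so the graph can be sparse and still contain many triangles. The binomial model of [10] is the basic example. In its balanced sparse regime it is described by a mean degree $\lambda$ and an attribute intensity $\mu$.

Karjalainen and Leskelä [8] estimate these parameters from the links, 2-stars and triangles among $n_0$ of the $n$ nodes. Their estimators are consistent for $n_0\gg n^{1/2}$ in the case of $\lambda$, and for $n_0\gg n^{2/3}$ in the case of $\mu$. They assume that the nodes are selected independently of the graph, and suggest that several of their results should extend to other sampling mechanisms. A natural case to examine is that the chance of observing a node depends on its number of neighbours.

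This paper shows that an unknown dependence of this kind, however weak, raises both exponents to one. For every $\alpha<1$ we find two models with different parameters and almost uniform sampling whose samples of size up to $n^\alpha$ are asymptotically indistinguishable. The reason is that the sampled densities of small connected subgraphs, as functions of the bias, satisfy no polynomial relation. The bias can therefore cancel the effect of a small parameter change on any finite number of them.

The bound is sharp for biases comparable to a power of the degree. Moment estimators built on nodes with many observed neighbours are consistent when $n_0=n^{1-o(1)}$. Detecting such a bias is easier than correcting it: the threshold is $n^{3/4}$, and it is attained by counting induced paths with at most four nodes.

Later work on subgraph counts covers thinned communities [9], sharp estimates and normal approximation in the binomial model [15, 16], and node samples of sparse block models [13]. In these works the graph is either fully observed or sampled independently of its links. Nonignorable network sampling has been treated by Bayesian methods [12] and by reweighting [7]. The closest model is the degree-dependent design of Tabouy, Barbillon and Chiquet [17] for block models. There the selection probability is logistic in the degree and all links of a selected node are revealed, whereas here the selection function is nonparametric and the true degrees stay hidden. We know of no earlier sample size thresholds for this setting.

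Several ideas in the proofs have precedents. Klusowski and Wu [11] obtain lower bounds under uniform node sampling by matching small subgraph counts. The independence of connected subgraph densities in general graphs is classical [6, 18]. Our estimators are a network version of identification at infinity in sample selection models [2], and our test uses equality in the Cauchy–Schwarz inequality in the manner of quasirandomness [3].

Section 2 defines the model and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Model description

### 2.1 Binomial random intersection graph

In $G=G(n,m,p)$, each of the nodes $1,\dots,n$ holds each of $m$ attributes independently with probability $p$. Two nodes are adjacent when they hold a common attribute. We work in the balanced sparse regime, parameterised as
$$
m=\lfloor \mu^2 n/\lambda\rfloor,\qquad p=\gamma/n,\qquad \gamma=\lambda/\mu,
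$$
with constants $\lambda,\mu\in(0,\infty)$. Limits are taken as $n\to\infty$, and $f\ll g$ means $f/g\to0$.

### 2.2 Degree-biased induced subgraph sampling

A *weight* is a function $w:\{0,1,\dots\}\to(0,\infty)$, not depending on $n$, such that
$$
\Gamma^{-1}(1+d)^a\le w(d)\le\Gamma(1+d)^a\qquad\text{for all } d\ge0 \tag{2.1}
$$
for some $a\in\mathbb R$ and $\Gamma\ge1$. The weights with $a=0$ form an open subset $\mathcal W_0$ of $\ell^\infty$.

Fix a sequence $n_0$ with $1\ll n_0\ll n$, and put $\rho=n_0/n$. Given $G$, form a set $S$ by including each node $i$ independently with probability
$$
\min\{1,\ \rho\,w(\deg_G(i))\}.
$$
The size of $S$ is of order $n_0$. When $w$ is constant, $S$ is independent of $G$, as required in [8].

The statistician knows $n$ and $n_0$ and observes the labelled induced subgraph $G[S]$. The triple $\theta=(\lambda,\mu,w)$ is unknown, and $\mathbf P_\theta$ denotes the law of $G[S]$. We write $\Theta_\Gamma$ for the set of triples with $\lambda,\mu\in[\Gamma^{-1},\Gamma]$ that satisfy (2.1) for some $|a|\le\Gamma$.

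An estimator is *consistent* on a class of triples if it converges in probability to the true value under each triple of the class. A test is consistent if its error probability tends to zero under each triple.

### 2.3 Subgraph counts

For a graph $R$, let $M(R)$ be the number of injective maps $V(R)\to S$ that are isomorphisms onto an induced subgraph of $G[S]$. This is the number of induced copies of $R$ multiplied by the number $\operatorname{aut}(R)$ of automorphisms. The path and the complete graph with $k$ nodes are denoted by $P_k$ and $K_k$.

## 3 Main results

### 3.1 Lower bound for estimation

The first result says that, for a typical bounded bias, a sample of size $n^\alpha$ is compatible with a whole neighbourhood of parameter values.

**Theorem 3.1.** *Fix $\lambda,\mu>0$ and $\alpha\in(0,1)$. There is a dense open set $\mathcal U\subset\mathcal W_0$ with the following property. For every $w\in\mathcal U$, every $\varepsilon>0$, and every $(\lambda',\mu')$ sufficiently close to $(\lambda,\mu)$, there is $w'\in\mathcal W_0$ with $\|w'-w\|_\infty<\varepsilon$ such that*
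$$
d_{\rm TV}\big(\mathbf P_{\lambda,\mu,w},\ \mathbf P_{\lambda',\mu',w'}\big)\to0
$$
*whenever $n_0\le n^\alpha$.*

Since $\mathcal U$ is dense, both weights can be taken arbitrarily close to the constant $1$.

### 3.2 Estimation from nodes of high degree

Let $K_j^b$ be the graph obtained from $K_j$ by attaching $b$ new leaves to each of its nodes. Define
$$
\tilde\lambda_b=\frac{n\,M(K_2^b)}{M(K_1^b)^2},\qquad
\tilde\mu_b=\frac{M(K_2^b)^2}{M(K_1^b)\,M(K_3^b)},
$$
with value zero when a denominator vanishes.

For $b=0$ these are ordinary moment estimators based on nodes, links and triangles. The leaves serve to neutralise the bias. A node with $b$ observed leaves has a hidden degree that is spread over a range of order $\sqrt b$, so one more link or triangle hardly changes its chance of being sampled.

**Theorem 3.2.**

*(i) For every $\Gamma$ there is a constant $C_\Gamma$ such that, for every fixed integer $b\ge C_\Gamma$ and for $n_0\gg n^{1-1/(3b+3)}$,*
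$$
\sup_{\theta\in\Theta_\Gamma}\mathbf P_\theta\Big(|\tilde\lambda_b-\lambda|+|\tilde\mu_b-\mu|>C_\Gamma b^{-1/2}\Big)\to0 .
$$

*(ii) If $\log n_0/\log n\to1$, there is a sequence $b=b_n$, depending only on the sequence $n_0$, for which $\tilde\lambda_b$ and $\tilde\mu_b$ are consistent for all triples, uniformly on each $\Theta_\Gamma$.*

Together, the two theorems determine the sample size needed for estimation.

**Corollary 3.3.** *Consider the class of all triples, or the class of triples with $\|w-1\|_\infty<\varepsilon$ for any fixed $\varepsilon\in(0,1)$. On either class, a consistent estimator of $\lambda$ exists if and only if $\log n_0/\log n\to1$. The same holds for $\mu$.*

### 3.3 Detection of the bias

Define
$$
T=\left|\frac{M(P_1)M(P_3)}{M(P_2)^2}-1\right|+\left|\frac{M(P_2)M(P_4)}{M(P_3)^2}-1\right| .
$$
The *path test* rejects the hypothesis that $w$ is constant when $M(P_4)>0$ and $T>M(P_4)^{-1/4}$.

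**Theorem 3.4.** *A consistent test of the hypothesis that $w$ is constant, with $\lambda$ and $\mu$ unknown, exists if and only if $n_0\gg n^{3/4}$. More precisely:*

*(i) If $n_0\gg n^{3/4}$, the path test is consistent.*

*(ii) Fix $\lambda,\mu,\varepsilon>0$. For every $(\lambda',\mu')\ne(\lambda,\mu)$ sufficiently close to $(\lambda,\mu)$, there is a nonconstant $w'\in\mathcal W_0$ with $\|w'-1\|_\infty<\varepsilon$ such that $d_{\rm TV}(\mathbf P_{\lambda,\mu,1},\mathbf P_{\lambda',\mu',w'})$ tends to zero if $n_0\ll n^{3/4}$, and has upper limit less than one if $n_0=O(n^{3/4})$.*

In the range $n^{2/3}\ll n_0\ll n^{3/4}$, the estimators of [8] applied to a sample from $(\lambda',\mu',w')$ thus converge to the wrong values $(\lambda,\mu)$. No statistic distinguishes this sample from an unbiased one for which those values are correct.

## 4 Proofs

Throughout, $c,C>0$ and implicit constants may depend on $\Gamma$ and on the fixed subgraphs involved. They are uniform over $\Theta_\Gamma$.

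### 4.1 Weighted densities of subgraphs

A *block graph* is a graph whose maximal 2-connected subgraphs are all complete. Its *blocks* are its maximal cliques with at least two nodes, and we denote their set by $\mathcal B(R)$. A connected block graph with $k$ nodes satisfies $\sum_{B\in\mathcal B(R)}(|B|-1)=k-1$.

The letter $Z$, with or without an index, denotes independent $\operatorname{Poi}(\gamma)$ variables. Let $D$ be a sum of $\operatorname{Poi}(\mu)$ many such variables. This is the limiting degree of a node. Put
$$
h(x)=\mathbb E\,w(x+D). \tag{4.1}
$$
Because $1\le(1+x+D)/(1+x)\le1+D$, condition (2.1) gives
$$
c(1+x)^a\le h(x)\le C(1+x)^a. \tag{4.2}
$$
For bounded $w$ we have $h=e^{\mu(Q-I)}w$, where $Qf(x)=\mathbb Ef(x+Z)$ is a bounded operator on $\ell^\infty$. Hence $w\mapsto h$ is a linear homeomorphism of $\ell^\infty$ that fixes the constants.

For a block graph $R$, define
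$$
\xi_v=\deg_R(v)+\sum_{B\in\mathcal B(R):\,v\in B}Z_B,\qquad
F_R(h)=\mathbb E\prod_{v\in V(R)}h(\xi_v).
$$
For a connected graph $R$ with $k$ nodes, set
$$
t_R(\lambda,\mu,w)=\mu^{|\mathcal B(R)|}\gamma^{k-1}F_R(h) \tag{4.3}
$$
if $R$ is a block graph, and $t_R=0$ otherwise. The definition makes sense for any function $w$ of at most polynomial growth. For a fixed connected block graph, $t_R$ is bounded away from zero and infinity on $\Theta_\Gamma$.

The degree of a node of $G$ is dominated by a sum of $\operatorname{Bin}(m,p)$ many independent $\operatorname{Bin}(n,p)$ variables. Therefore $\mathbb Ee^{\deg_G(1)}\le C$, and the maximum degree $\Delta$ satisfies $\mathbb E(1+\Delta)^r=O(\log^r n)$ for each fixed $r$.

The next lemma adds degree weights to the clique cover method of [8, 10]. Write $G_k$ for the subgraph induced by $[k]=\{1,\dots,k\}$.

**Lemma 4.1.** *Let $R$ be a connected graph on $[k]$, and let $0\le f(d)\le\Gamma(1+d)^\Gamma$. Then*
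$$
\mathbb E\Big[1(G_k=R)\prod_{v\in[k]}f(\deg_G(v))\Big]
=n^{1-k}\big(t_R(\lambda,\mu,f)+O(n^{-1/2})\big).
$$
*If $R$ is not a block graph, then $\mathbb P(G_k=R)=O(n^{-k})$.*

*Proof.* The *trace* of an attribute is the set of its holders in $[k]$. Call a trace *large* if it has at least two elements, and define the *cost* as the sum of $|A|-1$ over the large traces $A$, with multiplicity.

A trace $A$ reduces the number of components by at most $|A|-1$. A connected $G_k$ therefore has cost at least $k-1$, with equality exactly when the incidence graph of nodes and large traces is a tree. In that case $G_k$ is a block graph, and the large traces are its blocks, each occurring once.

If the cost is at least $k$, then some $j\le k$ attributes with large traces already have total cost at least $k$. A union bound shows that this has probability $O(\sum_{j\le k}m^jp^{j+k})=O(n^{-k})$, which proves the second claim. By Hölder's inequality with exponents $2k/(2k-1)$ and $2k$, this event contributes $O(n^{-k+1/2})$ to the expectation.

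It remains to treat a block graph $R$ with $j$ blocks, on the event $\mathcal E$ that the large traces are exactly its blocks, each occurring once. We have
$$
\mathbb P(\mathcal E)=\frac{m!}{(m-j)!}\,(1-O(p^2))^{m-j}\prod_{B\in\mathcal B(R)}p^{|B|}(1-p)^{k-|B|}
=n^{1-k}\mu^j\gamma^{k-1}\big(1+O(n^{-1})\big).
$$

Condition on $\mathcal E$ and on the attributes that produce the blocks. The other $m-j$ attributes are independent, and each has trace $\{v\}$ with probability $p(1+O(p))$. The numbers of attributes with traces $\{1\},\dots,\{k\}$ are thus within total variation distance $O(n^{-1})$ of independent $\operatorname{Poi}(\mu)$ variables.

Given all traces, the $J$ attributes with nonempty trace have independent sets of holders outside $[k]$. Each size is $\operatorname{Bin}(n-k,p)$, which is within distance $O(n^{-1})$ of $\operatorname{Poi}(\gamma)$. The sets are pairwise disjoint except with probability at most $J^2np^2$, and $\mathbb E(J^2\mid\mathcal E)\le C$.

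Hence, given $\mathcal E$, the vector $(\deg_G(v))_{v\in[k]}$ can be coupled to equal $(\xi_v+D_v)_{v\in[k]}$ with probability $1-O(n^{-1})$. Here the $D_v$ are independent copies of $D$, independent of the $Z_B$. Both vectors have bounded moments of every order, so the Cauchy–Schwarz inequality gives
$$
\mathbb E\Big[\prod_v f(\deg_G(v))\ \Big|\ \mathcal E\Big]=\mathbb E\prod_v f(\xi_v+D_v)+O(n^{-1/2}).
$$
Integrating out the $D_v$ yields the claim. ∎

**Lemma 4.2.** *Let $R$ be connected with $k$ nodes, and put $\bar M(R)=\mathbb E(M(R)\mid G)$. Then*
$$
\Big\|\frac{\bar M(R)}{n\rho^k}-t_R(\theta)\Big\|_{L^2}=O\big(n^{-1/2}\log^Cn+\rho\big),\qquad
\Big\|\frac{M(R)-\bar M(R)}{n\rho^k}\Big\|_{L^2}=O\big((n\rho^k)^{-1/2}\big).
$$
*The term $\rho$ can be omitted when $\rho\sup w\le1$.*

*Proof.* Let $w_n=\min\{w,1/\rho\}$. The variable $X=\rho^{-k}\bar M(R)$ is the sum of $\prod_vw_n(\deg_G(\phi(v)))$ over the induced embeddings $\phi$ of $R$ in $G$. By Lemma 4.1,
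$$
\mathbb EX/n=t_R(\lambda,\mu,w_n)+O(n^{-1/2}).
$$
Since $0\le w-w_n\le\rho w^2$, replacing $w_n$ by $w$ changes $t_R$ by $O(\rho)$. If $\rho\sup w\le1$, then $w_n=w$.

Resample the attributes of node $i$, obtaining a graph $G'$ with maximum degree $\Delta'$. A term of $X$ can change only if its node set is connected in $G$ or $G'$ and contains $i$ or one of its old or new neighbours. There are at most $C(1+\Delta+\Delta')^k$ such terms, each bounded by $C(1+\Delta+\Delta')^{\Gamma k}$. The Efron–Stein inequality [4] gives $\operatorname{Var}X=O(n\log^Cn)$, and the first bound follows.

Given $G$, the events $\{A\subset S\}$ and $\{A'\subset S\}$ are independent for disjoint $A,A'$. If two connected $k$-sets intersect, their union is connected and has between $k$ and $2k-1$ nodes. Each such union arises from boundedly many pairs. By Lemma 4.1, the expected number of connected $j$-sets in $G[S]$ is $O(n\rho^j)$. Hence $\mathbb E\operatorname{Var}(M(R)\mid G)=O(n\rho^k)$, which is the second bound. ∎

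### 4.2 Samples with matching densities

Let $\mathcal R_q$ be the set of isomorphism classes of connected block graphs with at most $q$ nodes.

**Theorem 4.3.** *Let $\theta$ and $\theta'$ have weights in $\mathcal W_0$, and suppose that $t_R(\theta)=t_R(\theta')$ for all $R\in\mathcal R_q$. If $n\rho^{q+1}=O(1)$, then*
$$
d_{\rm TV}(\mathbf P_\theta,\mathbf P_{\theta'})\le1-\exp(-Cn\rho^{q+1})+o(1).
$$

We need a Poisson approximation for counts whose means have very different orders. The following bound is an instance of Barbour's generator method [1]. We include its proof.

**Lemma 4.4.** *Let $S$ contain the elements of a finite set independently with positive probabilities, and put $\pi_A=\mathbb P(A\subset S)$. Let $\mathcal A_1,\dots,\mathcal A_r$ be disjoint nonempty families of nonempty subsets. Let $N_i$ count the members of $\mathcal A_i$ contained in $S$, put $\ell_i=\mathbb EN_i$, and write $\ell(A)=\ell_i$ for $A\in\mathcal A_i$. Then*
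$$
d_{\rm TV}\Big(N,\ \bigotimes_i\operatorname{Poi}(\ell_i)\Big)\le
2\big(1+\log^+\max_i\ell_i\big)\sum_{A\cap A'\ne\emptyset}
\frac{\pi_A\pi_{A'}+1(A\ne A')\,\pi_{A\cup A'}}{\sqrt{\ell(A)\ell(A')}},
$$
*where the sum is over ordered pairs of members of $\bigcup_i\mathcal A_i$.*

*Proof.* Write $\nabla_ig(x)=g(x+e_i)-g(x)$. Let $X_x(u)$ be the process started at $x$ in which particles of type $i$ arrive at rate $\ell_i$ and each particle dies at rate one. Its generator is
$$
\mathcal Lg(x)=\sum_i\big(\ell_i\nabla_ig(x)-x_i\nabla_ig(x-e_i)\big).
$$
Let $f$ be an indicator function with mean $\bar f$ under the product Poisson law. Then $g(x)=-\int_0^\infty(\mathbb Ef(X_x(u))-\bar f)\,du$ solves $\mathcal Lg=f-\bar f$. Following two additional initial particles shows that
$$
\nabla_i\nabla_jg(x)=-\int_0^\infty e^{-2u}\,\mathbb E\nabla_i\nabla_jf(X_x(u))\,du .
$$

For $\Pi\sim\operatorname{Poi}(s)$ and bounded $\varphi$,
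$$
\mathbb E\nabla\varphi(\Pi)=\mathbb E\Big[\varphi(\Pi)\Big(\frac\Pi s-1\Big)\Big],\qquad
\mathbb E\nabla^2\varphi(\Pi)=\mathbb E\Big[\varphi(\Pi)\Big(\frac{\Pi(\Pi-1)}{s^2}-\frac{2\Pi}s+1\Big)\Big].
$$
The two multipliers have second moments $1/s$ and $2/s^2$. The vector $X_x(u)$ is the sum of the surviving initial particles and an independent Poisson vector with means $v\ell_i$, where $v=1-e^{-u}$. With $\sigma=\sqrt{\ell_i\ell_j}$, the Cauchy–Schwarz inequality and the bound $|\nabla_i\nabla_jf|\le2$ give
$$
|\nabla_i\nabla_jg|\le2\int_0^1\min\Big\{1,\frac1{v\sigma}\Big\}\,dv\le\frac{2(1+\log^+\sigma)}{\sigma}. \tag{4.4}
$$

Put $I_A=1(A\subset S)$, and let $N^A$ count only the sets disjoint from $A$. As $N^A$ is independent of $I_A$,
$$
\mathbb E\mathcal Lg(N)=\sum_i\sum_{A\in\mathcal A_i}\mathbb E\Big[\pi_A\big(\nabla_ig(N)-\nabla_ig(N^A)\big)-I_A\big(\nabla_ig(N-e_i)-\nabla_ig(N^A)\big)\Big].
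$$
Bound each difference by adding the sets $A'\subset S$ that meet $A$ one at a time and applying (4.4). In the second difference $A$ itself is not added. This gives the stated bound. ∎

*Proof of Theorem 4.3.* The assumption gives $\rho=O(n^{-1/(q+1)})$. Since the weights are bounded, $\mathbb P(A\subset S\mid G)\le C\rho^{|A|}$ for sets $A$ of bounded size.

By Lemma 4.1, the expected number of connected $(q+2)$-sets in $G[S]$ is $O(n\rho^{q+2})=o(1)$. The expected number of smaller connected sets that do not induce a block graph is $O(\rho)$. So with probability tending to one, all components of $G[S]$ belong to $\mathcal R_{q+1}$.

On this event the vector $N=(M(R)/\operatorname{aut}(R))_{R\in\mathcal R_{q+1}}$ determines the isomorphism class of $G[S]$. Indeed, the number of components of type $R$ equals $N_R$ minus the induced copies of $R$ in larger components, so these numbers can be recovered in decreasing order of size. Given its isomorphism class, the labelled sample is uniformly distributed under both models, by symmetry. Thus
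$$
d_{\rm TV}(\mathbf P_\theta,\mathbf P_{\theta'})\le d_{\rm TV}\big(\operatorname{Law}_\theta N,\operatorname{Law}_{\theta'}N\big)+o(1). \tag{4.5}
$$

Consider the model $\theta$. For $R\in\mathcal R_{q+1}$ with $k$ nodes, put
$$
\ell_R=\frac{\bar M(R)}{\operatorname{aut}(R)},\qquad \ell_R^*=\frac{n\rho^kt_R(\theta)}{\operatorname{aut}(R)} .
$$
Lemma 4.2 shows that $\ell_R/\ell_R^*=1+O_p(n^{-1/2}\log^Cn)$.

On the event that all these ratios lie in $[1/2,2]$, apply Lemma 4.4 conditionally on $G$, with $\mathcal A_R$ the family of node sets inducing $R$. Distinct sets satisfy $2|A\cup A'|\ge|A|+|A'|+1$. Every summand in the bound is therefore at most
$$
C\,\frac{\rho^{(|A|+|A'|+1)/2}}{n\rho^{(|A|+|A'|)/2}}=\frac{C\sqrt\rho}{n}.
$$
By Lemma 4.1 with $f=1$, the expected number of summands is $O(n)$. The conditional law of $N$ is hence within distance $O_p(\sqrt\rho\log n)$ of $\bigotimes_R\operatorname{Poi}(\ell_R)$.

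The Hellinger bound for Poisson laws gives
$$
d_{\rm TV}\big(\operatorname{Poi}(\ell_R),\operatorname{Poi}(\ell_R^*)\big)\le\big|\sqrt{\ell_R}-\sqrt{\ell_R^*}\big|=O_p(\sqrt\rho\,\log^Cn).
$$
Both errors tend to zero in probability. Averaging over $G$, we find that the law of $N$ is within $o(1)$ of $\bigotimes_R\operatorname{Poi}(\ell_R^*)$.

The same holds for $\theta'$. The two product laws agree in the coordinates $R\in\mathcal R_q$. Under either law, the other coordinates all vanish with probability at least $\exp(-Cn\rho^{q+1})$. The claim follows from (4.5). ∎

### 4.3 Algebraic independence of the densities

We now show that the bias can move the densities $t_R$, $R\in\mathcal R_q$, in every direction. Fix $\gamma$ and $q$, write $\mathcal R_q=\{R_1,\dots,R_r\}$, and consider the continuous polynomial map
$$
F=(F_{R_1},\dots,F_{R_r}):\ell^\infty\to\mathbb R^r .
$$

**Lemma 4.5.** *No nonzero real polynomial $\Phi$ satisfies $\Phi(F(h))=0$ for all $h\in\ell^\infty$.*

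*Proof.* The functional $F_R$ is multiplicative over the components of $R$. Distinct monomials in $F_{R_1},\dots,F_{R_r}$ are therefore the functionals of nonisomorphic, possibly disconnected, block graphs. Moreover, $F_R$ is homogeneous of degree $|V(R)|$. It suffices to rule out a nontrivial relation $\sum_Rc_RF_R=0$ among nonisomorphic block graphs with the same number $k\ge1$ of nodes.

Substitute $h(x)=\sum_{i=1}^ks_iz_i^x$ with $z\in(0,1)^k$. Since $\mathbb Ey^Z=e^{\gamma(y-1)}$, the coefficient of $s_1\cdots s_k$ in $F_R(h)$ is
$$
\sum_\phi\ \prod_vz_{\phi(v)}^{\deg_R(v)}\prod_{B\in\mathcal B(R)}\exp\Big(\gamma\prod_{v\in B}z_{\phi(v)}-\gamma\Big),
$$
where $\phi$ runs over the bijections $V(R)\to[k]$. The relation thus implies
$$
\sum_{R'}c'_{R'}\Big(\prod_{i=1}^kz_i^{\deg_{R'}(i)}\Big)e^{\gamma\psi_{R'}(z)}=0,
\qquad
\psi_{R'}(z)=\sum_{B\in\mathcal B(R')}\prod_{i\in B}z_i. \tag{4.6}
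$$
Here $R'$ runs over the labelled block graphs on $[k]$, and $c'_{R'}=c_R\operatorname{aut}(R)e^{-\gamma|\mathcal B(R)|}$ when $R'\cong R$. The left side is entire, so (4.6) holds for all $z\in\mathbb R^k$.

A block graph on $[k]$ is determined by its blocks, so the polynomials $\psi_{R'}$ are distinct. Choose $z\in(0,\infty)^k$ at which their values are distinct. The functions $u\mapsto\psi_{R'}(uz)$ are then distinct polynomials vanishing at zero. The difference of any two tends to $\pm\infty$ at least linearly as $u\to\infty$.

Along this ray, one of the nonzero terms of (4.6) is exponentially larger than all the others. This contradicts (4.6). ∎

**Lemma 4.6.** *The derivative of $F$ is surjective at every point of a dense open subset of $\ell^\infty$.*

*Proof.* For a finite-dimensional subspace $L\subset\ell^\infty$, let $\mathcal I_L$ be the ideal of polynomials $\Phi\in\mathbb R[x_1,\dots,x_r]$ such that $\Phi\circ F$ vanishes on $L$. This ideal is prime, because the polynomial functions on $L$ form an integral domain.

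Chains of prime ideals in $\mathbb R[x_1,\dots,x_r]$ have length at most $r$, so we may choose $L$ for which $\mathcal I_L$ is minimal among these ideals. For every $h$ we have $\mathcal I_{L+\mathbb Rh}\subset\mathcal I_L$, and hence equality. Every $\Phi\in\mathcal I_L$ therefore satisfies $\Phi(F(h))=0$ for all $h$, and Lemma 4.5 gives $\mathcal I_L=\{0\}$.

The Jacobian criterion (see e.g. [5]) states that $r$ real polynomials in finitely many variables are algebraically independent if and only if some $r\times r$ minor of their Jacobian matrix is a nonzero polynomial. Applied on $L$, it provides $g_1,\dots,g_r\in L$ such that
$$
J(h)=\det\big(\partial_{g_j}F_{R_i}(h)\big)_{i,j\le r}
$$
is nonzero at some $h_0\in L$.

The function $J$ is a continuous polynomial on $\ell^\infty$, so $\{J\ne0\}$ is open. It is also dense, since $J$ has finitely many zeros on each line through $h_0$. ∎

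**Lemma 4.7.** *Let $w\in\mathcal W_0$, and suppose that the derivative of $F$ is surjective at the function $h$ in (4.1). For every $\varepsilon>0$ and all $(\lambda',\mu')$ sufficiently close to $(\lambda,\mu)$, there is $w'\in\mathcal W_0$ with $\|w'-w\|_\infty<\varepsilon$ and*
$$
t_R(\lambda',\mu',w')=t_R(\lambda,\mu,w)\qquad\text{for all }R\in\mathcal R_q .
$$

*Proof.* The map $w\mapsto h$ is invertible and the prefactors in (4.3) are positive. We can therefore choose $v_1,\dots,v_r\in\ell^\infty$ such that
$$
\Psi(\lambda',\mu',s)=\Big(t_R\big(\lambda',\mu',w+\textstyle\sum_js_jv_j\big)\Big)_{R\in\mathcal R_q}
$$
has an invertible derivative in $s$ at $(\lambda,\mu,0)$.

The map $\Psi$ is polynomial in $s$. Its coefficients are continuous in $(\lambda',\mu')$, because the laws of $Z$ and $D$ depend continuously on the parameters in total variation. The implicit function theorem with a continuous parameter gives solutions $s$ of $\Psi(\lambda',\mu',s)=\Psi(\lambda,\mu,0)$ that tend to zero as $(\lambda',\mu')\to(\lambda,\mu)$. Take $w'=w+\sum_js_jv_j$. ∎

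### 4.4 Smoothing by leaves

Put $Y=1+Z$ and $\eta=\mathbb Eh(Y)$. Let $\nu$ be the probability distribution on $\{1,2,\dots\}$ given by $\nu(y)=h(y)\mathbb P(Y=y)/\eta$. Let $\Sigma_b$ be a sum of $b$ independent variables with law $\nu$, and define
$$
H_b(x)=\mathbb Eh(x+\Sigma_b).
$$
For independent copies $Y_1,\dots,Y_b$ of $Y$, we have
$$
\mathbb E\Big[h(x+Y_1+\dots+Y_b)\prod_{i=1}^bh(Y_i)\Big]=\eta^bH_b(x). \tag{4.7}
$$
Attaching $b$ leaves to a node thus replaces its factor $h$ in (4.3) by $(\lambda\eta)^bH_b$.

**Lemma 4.8.** *For all integers $b\ge1$ and $x\ge0$,*
$$
\left|\frac{H_b(x)}{H_b(0)}-1\right|\le C(1+x)^{\Gamma+1}b^{-1/2},
$$
*where $C$ depends only on $\Gamma$.*

*Proof.* We start with a standard shift estimate in the spirit of [14]. By (4.2), there is $\kappa>0$, depending only on $\Gamma$, such that $\nu(1),\nu(2)\ge\kappa/2$. So $\nu$ is a mixture in which the uniform law on $\{1,2\}$ has weight $\kappa$.

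Let $J\sim\operatorname{Bin}(b,\kappa)$ be the number of summands of $\Sigma_b$ drawn from this component. Given $J$ and the other summands, $\Sigma_b$ is a translate of $\operatorname{Bin}(J,1/2)$. By unimodality, the distance of this law from its unit shift equals its largest atom, which is at most $(J+1)^{-1/2}$. Since $\mathbb E(J+1)^{-1}\le(\kappa b)^{-1}$,
$$
d_{\rm TV}(\Sigma_b,\Sigma_b+1)\le(\kappa b)^{-1/2}. \tag{4.8}
$$

By (4.2) we also have $\sum_ye^{2y}\nu(y)\le C$. Chernoff's bound gives an integer $L$, depending only on $\Gamma$, such that
$$
\mathbb P(\Sigma_b\le Lb)\ge\tfrac12,\qquad
\mathbb E\big[(1+\Sigma_b)^\Gamma\,1(\Sigma_b\ge Lb)\big]\le Ce^{-b}. \tag{4.9}
$$
As $\Sigma_b\ge b$, it follows that $H_b(0)\ge cb^a$.

For $s\ge b$, (4.2) gives $h(x+s)\le Cb^a(1+x)^\Gamma(s/b)^\Gamma$. In the identity
$$
H_b(x+1)-H_b(x)=\sum_{s\ge b}h(x+s)\big(\mathbb P(\Sigma_b+1=s)-\mathbb P(\Sigma_b=s)\big),
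$$
bound the terms with $s\le Lb$ using (4.8) and the remaining terms using (4.9). This yields
$$
|H_b(x+1)-H_b(x)|\le Cb^{a-1/2}(1+x)^\Gamma .
$$
Summing these increments and dividing by $H_b(0)$ proves the lemma. ∎

### 4.5 Proofs of the main results

*Proof of Theorem 3.1.* Choose $q$ with $(q+1)(1-\alpha)>1$. Then $n\rho^{q+1}\to0$ whenever $n_0\le n^\alpha$.

Let $\mathcal U$ consist of the weights $w\in\mathcal W_0$ for which $h$ lies in the dense open set of Lemma 4.6. Since $w\mapsto h$ is a homeomorphism of $\ell^\infty$, the set $\mathcal U$ is dense and open in $\mathcal W_0$. For $w\in\mathcal U$, Lemma 4.7 provides $w'$ with matching densities on $\mathcal R_q$. Theorem 4.3 completes the proof. ∎

*Proof of Theorem 3.2.* Put $u=(\lambda\eta)^bH_b(0)$ and
$$
r_j=\mathbb E\left[\Big(\frac{H_b(j-1+Z)}{H_b(0)}\Big)^j\right],\qquad j=2,3.
$$
By (4.3) and (4.7),
$$
t_{K_1^b}=u,\qquad t_{K_2^b}=\lambda u^2r_2,\qquad t_{K_3^b}=\frac{\lambda^2}{\mu}u^3r_3 .
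$$

The graph $K_j^b$ has $j(b+1)$ nodes, and the assumption in (i) says that $n\rho^{3b+3}\to\infty$. Lemma 4.2 therefore gives
$$
\tilde\lambda_b=\lambda r_2+o_p(1),\qquad\tilde\mu_b=\mu r_2^2/r_3+o_p(1),
$$
uniformly on $\Theta_\Gamma$ for fixed $b$. By Lemma 4.8, $|r_j-1|\le Cb^{-1/2}$ with $C$ depending only on $\Gamma$. This proves (i).

Under the assumption of (ii), part (i) applies to every sufficiently large fixed $b$. For each integer $j\ge1$, choose $b(j)\ge C_j$ with $C_jb(j)^{-1/2}\le1/j$. Next choose a strictly increasing sequence $n(j)$ such that, for $n\ge n(j)$ and all $\theta\in\Theta_j$, the total error with $b=b(j)$ exceeds $1/j$ with probability at most $1/j$. Set $b_n=b(j)$ for $n(j)\le n<n(j+1)$. The sets $\Theta_j$ increase to the class of all triples, so (ii) follows. ∎

*Proof of Corollary 3.3.* Sufficiency is Theorem 3.2(ii). If $\log n_0/\log n\not\to1$, then $n_0\le n^\alpha$ along a subsequence for some $\alpha<1$.

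Apply Theorem 3.1 to the sequence $\min\{n_0,n^\alpha\}$, choosing $w$ and $w'$ within $\varepsilon$ of $1$, with $\lambda'\ne\lambda$ and $\mu'\ne\mu$. Along the subsequence, the two laws have vanishing total variation distance. No estimator of either parameter can then be consistent under both. ∎

*Proof of Theorem 3.4(i).* Write $t_k=t_{P_k}$. By (4.3) and (4.7),
$$
t_1=h(0),\quad t_2=\lambda\,\mathbb Eh(Y)^2,\quad t_3=\lambda^2\eta\,\mathbb E[h(Y)H_1(Y)],\quad t_4=\lambda^3\eta^2\,\mathbb EH_1(Y)^2 .
$$
We claim that
$$
t_1t_3=t_2^2\ \text{ and }\ t_2t_4=t_3^2\quad\Longleftrightarrow\quad w\text{ is constant}. \tag{4.10}
$$
For constant $w$ we have $t_k=\lambda^{k-1}w^k$, so both identities hold.

Conversely, $t_2t_4=t_3^2$ is the equality case of the Cauchy–Schwarz inequality. It gives $H_1(y)=\beta h(y)$ for some $\beta>0$ and all $y\ge1$. Since $H_{b+1}(y)=\sum_{y'}\nu(y')H_b(y+y')$, induction gives $H_b(y)=\beta^bh(y)$ for all $y\ge1$. By Lemma 4.8,
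$$
\frac{h(y)}{h(1)}=\frac{H_b(y)}{H_b(1)}\to1\qquad\text{as }b\to\infty .
$$
Thus $h$ is constant on $\{1,2,\dots\}$. The identity $t_1t_3=t_2^2$ now gives $h(0)=h(1)$.

By (4.2) we must have $a=0$, so $w$ is bounded. The map $w\mapsto h$ is injective on $\ell^\infty$ and fixes the constants, so $w$ is constant. This proves (4.10).

Assume that $n\rho^4\to\infty$. By Lemma 4.2, $M(P_4)=(t_4+o_p(1))n\rho^4$, and $T$ converges in probability to
$$
|t_1t_3/t_2^2-1|+|t_2t_4/t_3^2-1| .
$$
If $w$ is not constant, this limit is positive, and the test rejects with probability tending to one. If $w$ is constant, Lemma 4.2 gives
$$
T=O_p\big((n\rho^4)^{-1/2}+n^{-1/2}\log^Cn\big).
$$
Then $T\,M(P_4)^{1/4}\to0$ in probability, and the rejection probability tends to zero. ∎

*Proof of Theorem 3.4(ii).* The set $\mathcal R_3$ consists of $P_1,P_2,P_3,K_3$. At $h\equiv1$, the derivatives of their functionals in the direction $x\mapsto z^x$, $0<z<1$, are
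$$
1,\qquad 2ze^{\gamma(z-1)},\qquad 2ze^{\gamma(z-1)}+z^2e^{2\gamma(z-1)},\qquad 3z^2e^{\gamma(z-1)} .
$$
These four functions of $z$ are linearly independent. Hence the derivative of $F$ at $h\equiv1$ is surjective for $q=3$.

Lemma 4.7 gives $w'$ with $\|w'-1\|_\infty<\varepsilon$ and $t_R(\lambda',\mu',w')=t_R(\lambda,\mu,1)$ for all $R\in\mathcal R_3$. If $w'$ were constant, the equations for $P_1$, $P_2$ and $K_3$ would give in turn $w'=1$, $\lambda'=\lambda$ and $\mu'=\mu$. So $w'$ is not constant. Theorem 4.3 with $q=3$ gives both total variation bounds.

Finally, if $n_0\gg n^{3/4}$ fails, then $n_0=O(n^{3/4})$ along a subsequence. Along it, the sum of the two error probabilities of any test is bounded away from zero, so no consistent test exists. ∎

## 5 Conclusions

The exponents $1/2$ and $2/3$ of [8] depend on the selection of nodes being independent of the graph. Under an unknown degree bias of the form (2.1), testing this independence takes $n_0\gg n^{3/4}$ nodes, and estimating the parameters without it takes $n_0=n^{1-o(1)}$ nodes. Both conditions are necessary and sufficient, and neither improves when the bias is known to be small.

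We have not determined optimal error rates. For $n_0=n^\alpha$ with $\alpha$ close to one, Theorem 3.2 bounds the limiting error on $\Theta_\Gamma$ by $O(\sqrt{1-\alpha})$. Theorem 3.1 shows that the worst-case error cannot vanish when $\Gamma>1$, but does not quantify it. Selection rules that depend on more than the degree, and link-tracing designs such as snowball sampling, are not covered by these results.
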